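# One Outlier Is Enough: A Short Proof that (k, δ)-Anonymity by Space Translation Is NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dataset of trajectories is (k, δ)-anonymous if every object belongs to a group of at least k objects that always stay within distance δ of one another. Abul, Bonchi and Nanni's hardness theorem states that, given a dataset, k and δ, it is NP-hard to reach this condition with minimum total displacement of the sampled points. We prove the theorem by a direct reduction from CLIQUE. The dataset consists of the incidence vectors of the edges and one motionless outlier, and the only geometric tool is the triangle inequality. This reduction works for every fixed rational δ > 0, with k part of the input. Two independent short arguments give hardness with both thresholds fixed: for every k ≥ 2 and rational δ > 0, and for k = 3 and δ = 0. In all three results the number of timestamps is part of the input.**

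## I. INTRODUCTION

Records of where people travel are valuable to analysts, but they are risky to publish, since a route can identify its owner even after the name has been removed. One remedy is to alter the routes slightly, so that no object can be told apart from a group of companions.

As an example, consider a fleet of vehicles driving in convoy, together with one vehicle parked beside the road. The vehicles in the convoy hide one another, while the parked one stands out. To hide it, the publisher must choose some companions for it and correct the data at every instant at which one of them is too far away. A single correction can serve many companions at once. The publisher should therefore choose companions that are far away *at the same instants*.

In this paper we show that this choice is already NP-hard. If instants are the vertices of a graph and the vehicles in the convoy are its edges, then the publisher is looking for many edges on few vertices, that is, for a clique. This gives a short proof of the hardness theorem of Abul, Bonchi and Nanni [1, Theorem 1].

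## II. RELATED WORK AND OUR CONTRIBUTION

The notion of (k, δ)-anonymity and the space translation problem were introduced in [1], where the hardness proof is deferred to a technical report [2]. A journal article on the subject followed [3]. We did not have access to the full text of [2] or [3], so the comparisons below are with other published arguments.

For relational tables, Meyerson and Williams [4] proved that optimal k-anonymity by suppression is NP-hard, using the incidence structure of a hypergraph matching instance. Aggarwal et al. [5] reduced from edge partition into triangles, and Bonizzoni et al. [6] from vertex cover. For numerical records, Oganian and Domingo-Ferrer [7] proved the hardness of optimal microaggregation.

These results concern partitions, and they charge for suppressed entries or squared errors. Space translation allows overlapping groups and charges for unsquared distances. The change of cost matters: gathering the points 0, 0, 1 costs 4/3 at their mean but only 1 at their median. In particular, Lemma 1 of [1], which places the optimum at the mean, does not hold for this cost as stated. We use only definitions from [1].

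The argument closest to ours is the reduction from CLIQUE to k-anonymity of tables by Beretta et al. [8, Section 3]. There, an undersized group of rows must recruit $\binom q2$ rows representing edges, and it pays for each vertex that these edges touch. We owe this counting idea to earlier work: besides [8], Vinterbo [9] related the hiding of a single row to the choice of sets with a small union. The construction in [8] needs k + 1 copies of each edge row, a private symbol for each edge, and a block of penalty columns. Its analysis must then show that every cheap partition has the intended shape.

Our contribution is the observation that uncertainty makes all of this unnecessary. Incidence vectors scaled by δ already form an anonymity set. Hence one trajectory per edge and one outlier suffice, and the lower bound inspects only the outlier's anonymity set. Nothing has to be proved about cluster sizes, cluster centers or the shape of an optimal solution.

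Section III states the problem and Section IV contains the complete proof. Section V, which that proof does not need, treats fixed thresholds.

## III. PROBLEM DEFINITION

We follow the model of [1]. All objects share a finite set T of timestamps, and Dist denotes Euclidean distance.

*Definition 1 (Trajectory):* A trajectory τ assigns a position τ[t] ∈ ℝ² to each t ∈ T, and moves linearly between consecutive timestamps. A dataset D has one trajectory per object. Different objects are counted separately even if their routes coincide. □

*Definition 2 (Co-localization and anonymity):* Two trajectories are *co-localized* if their distance never exceeds δ. An *anonymity set* is a set of at least k pairwise co-localized trajectories. A dataset is *(k, δ)-anonymous* if each of its trajectories belongs to some anonymity set contained in the dataset. □

As in [1, Problem 1], anonymity sets may overlap. It is enough to check co-localization at the timestamps, because the distance between two linearly moving points is a convex function of time.

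*Definition 3 (Distortion):* A *space translation* D′ of D replaces each τ ∈ D by a trajectory τ′ on the same timestamps. Its total distortion is

$$TTD(D,D')=\sum_{t\in T}\ \sum_{\tau\in D} Dist(\tau[t],\tau'[t]).$$

We call the inner sum the *cost at time t*. □

*Problem 1 ((k, δ)-anonymity by space translation):* Given D, k and δ, find a (k, δ)-anonymous space translation D′ that minimizes TTD(D, D′). □

This is Problem 2 of [1]. We prove hardness by showing that it is NP-hard to decide whether the minimum is at most a given budget.

Our input positions lie on the x-axis, and we write x for the point (x, 0). Translated positions may lie anywhere in the plane. All our lower bounds come from the triangle inequality, in the following form: if σ′ and τ′ are co-localized, then for every t ∈ T,

$$Dist(\sigma[t],\sigma'[t])+Dist(\tau[t],\tau'[t])\ \ge\ Dist(\sigma[t],\tau[t])-\delta. \tag{1}$$

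## IV. HARDNESS OF SPACE TRANSLATION

***Theorem 1:*** *(k, δ)-anonymity by space translation is NP-hard. With k part of the input, this holds for every fixed rational δ > 0, even if all input positions belong to {−δ, 0, δ}.*

PROOF. CLIQUE asks whether a simple graph G = (V, E) has q pairwise adjacent vertices, and is NP-complete [10]. We may assume q ≥ 2 and $|E|>\binom q2$. The other instances are trivial, since for $|E|\le\binom q2$ a q-clique would have to use every edge.

Number the vertices and use them as the timestamps. Let $k=\binom q2+1$. The dataset consists of an outlier σ and one trajectory $\tau_e$ for each edge e:

$$\sigma[v]=-\delta,\qquad \tau_e[v]=\begin{cases}\delta&\text{if } v\in e,\\ 0&\text{otherwise.}\end{cases}$$

It can be built in polynomial time. We claim that it can be made (k, δ)-anonymous with distortion at most qδ if and only if G has a q-clique.

Let Q be a q-clique. Move σ to 0 at the times in Q, at total cost qδ. The edge trajectories stay in {0, δ} and number at least k, so they form an anonymity set. The translated outlier and the k − 1 trajectories of the edges inside Q form another: they are all in {0, δ} at the times in Q, and all in {−δ, 0} at the other times.

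Conversely, take a (k, δ)-anonymous translation of distortion at most qδ. An anonymity set containing σ′ contains $\tau'_e$ for at least $\binom q2$ edges e. If v is an endpoint of such an edge e, then σ[v] and $\tau_e[v]$ are 2δ apart, so by (1) the cost at time v is at least δ. These edges therefore have at most q endpoints in total. At least $\binom q2$ edges on at most q vertices form a q-clique. □

Table I shows a small instance. Numerical precision plays no role in the reduction: by the last paragraph of the proof, if G has no q-clique then every solution costs at least (q + 1)δ.

TABLE I. A TRIANGLE WITH A PENDANT EDGE (q = 3, k = 4, δ = 1). TRANSLATED POINTS ARE IN BOLD.

| | t = 1 | t = 2 | t = 3 | t = 4 |
|---|---|---|---|---|
| $\tau_{12}$ | 1 | 1 | 0 | 0 |
| $\tau_{13}$ | 1 | 0 | 1 | 0 |
| $\tau_{23}$ | 0 | 1 | 1 | 0 |
| $\tau_{34}$ | 0 | 0 | 1 | 1 |
| σ | −1 → **0** | −1 → **0** | −1 → **0** | −1 |

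## V. HARDNESS FOR FIXED THRESHOLDS

Theorem 1 establishes the statement of [1] in full. One may still ask whether the hardness depends on a large k, or on a positive δ. Two separate reductions show that it depends on neither.

### A. Positive Uncertainty

***Proposition 1:*** *Problem 1 is NP-hard for every fixed integer k ≥ 2 and every fixed rational δ > 0.*

PROOF. We reduce from VERTEX COVER, the NP-complete problem of deciding whether at most q vertices can meet all edges of a graph G = (V, E) [10]. By adding isolated vertices, assume |V| ≥ k. Use one timestamp for each vertex and one for each edge. Create a trajectory $\tau_v$ for each vertex v, and k − 1 copies of a trajectory $\sigma_e$ for each edge e, with these positions:

| | at time u ∈ V | at time f ∈ E |
|---|---|---|
| $\tau_v$ | δ if u = v, otherwise 0 | 0 if v ∈ f, otherwise δ |
| $\sigma_e$ | −δ | −δ if f = e, otherwise δ |

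We show that distortion at most qδ is achievable if and only if G has a vertex cover of size at most q.

Given a cover C, move $\tau_v$ to 0 at time v for each v ∈ C, at total cost |C|δ. The vertex trajectories stay in {0, δ}, so they form an anonymity set. For each edge e, choose v ∈ e ∩ C. Then $\tau'_v$ and the k − 1 copies of $\sigma_e$ form an anonymity set: they are in {−δ, 0} at time e and at all vertex times, and in {0, δ} at the other times.

Conversely, take a solution of distortion at most qδ, and mark the timestamps that cost at least δ. At most q are marked. For each edge e, an anonymity set containing a translated copy of $\sigma_e$ also contains the translation of some trajectory ρ that is not such a copy. If ρ = $\tau_v$ with v ∈ e, then ρ and $\sigma_e$ are 2δ apart at time v. In every other case they are 2δ apart at time e. By (1), either e or one of its endpoints is marked. The marked vertices, together with one endpoint of each marked edge, form a cover of size at most q. □

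Repeated routes are not essential here. Append one timestamp per object, at which that object is at δ and all others are at 0. The routes become distinct, and both directions of the proof remain valid.

### B. No Uncertainty

The next reduction uses incidence vectors in the manner of [4], [5].

***Proposition 2:*** *Problem 1 is NP-hard for k = 3 and δ = 0.*

PROOF. We reduce from PARTITION INTO TRIANGLES, the NP-complete problem of deciding whether the vertices of a simple graph can be split into triples that each induce a triangle [11, problem GT11]. Let the graph have n ≥ 3 vertices and m ≥ 1 edges. Use the edges as timestamps. For each vertex v, let $\tau_v[e]=1$ if v ∈ e, and $\tau_v[e]=0$ otherwise.

Since δ = 0, a solution partitions the vertices into groups of size at least three, and gathers each group at a single point at each time. Fix such a partition. At time e, a group S has a = |S ∩ e| members at 1 and |S| − a members at 0. The least cost of gathering them is min(a, |S| − a). Moving the minority attains this value, and applying (1) to that many disjoint pairs, each with one member at 0 and one at 1, shows that it cannot be improved.

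As a ≤ 2 and |S| ≥ 3, this cost equals a, except when a = 2 and |S| = 3, where it equals a − 1. The values of a sum to 2m over all groups and times. The least distortion for the partition is therefore 2m − h, where h counts the edges lying inside groups of size three. Each such group contains at most three edges, so h ≤ n, with equality exactly when every group is a triangle. Thus distortion at most 2m − n is achievable if and only if the graph has a partition into triangles. □

For δ = 0 co-localization is an equivalence relation. Proposition 2 therefore also shows that Problem 1 remains NP-hard if the anonymity sets are required to partition the dataset.

## VI. CONCLUSIONS

We proved that (k, δ)-anonymity by space translation is NP-hard by showing that the choice of companions for one motionless outlier encodes CLIQUE. The problem also remains hard for fixed k ≥ 2 with fixed rational δ > 0, and for k = 3 with δ = 0.

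Each reduction uses at most three input locations on a line and stores the graph in the time dimension. Our arguments consequently say nothing about datasets with a bounded number of timestamps, where the combinatorial structure would have to be encoded in space.
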